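# SEQUENTIAL DATA COLLECTION WITH CENSORED POISSON DEMAND: WORTH AT MOST A FACTOR OF TWO AT A BIKE RACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bike Sharing System records only the customers it serves, so the initial stock determines what a day of data can reveal. We ask how many days of data an operator saves by choosing stock levels sequentially instead of fixing them in advance. Demands are independent Poisson processes whose rates vary arbitrarily within a day and repeat across days. At a single rack the saving is at most a factor of two: the logs of one day started empty and one started full can be spliced, without knowing the rates, into an exact sample from any initial level. For selecting the optimal level, this factor is sharp in the worst case at every rack size. In a closed network with instantaneous trips and no dock limits, the worst-case factor is unbounded in the fleet size once there are three stations. With $n$ stations and $n$ bikes it is exponential in $n$.

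## 1 INTRODUCTION

In offline Simulation Optimization, the plan for collecting input data is fixed before any data are seen. In Sequential Simulation Optimization, each operational decision may depend on the data so far. When decisions determine which events are censored, the sequential operator can steer the system towards the observations that matter.

Gibbons et al. (2023) study this setting in a *Bike Sharing System* (BSS). Each morning the operator chooses how many bikes to place on a rack of capacity $B$. Customers who find no bike, or no free dock, leave unrecorded. The authors analyze a sequential method and suggest that such methods can collect data more efficiently than offline ones. We ask how large that advantage can be.

One might expect it to grow with $B$. Adding bikes reveals more pick-ups and hides more drop-offs, so no level is the most informative. A day started in the middle can also reveal a sequence of customers that neither extreme would have revealed in full. The obvious way to imitate $T$ sequential days offline is to try every level $T$ times, which takes $(B+1)T$ days.

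We call the worst-case ratio of offline to sequential days needed to select an optimal initial stock the *adaptivity gap*. With independent Poisson demands and i.i.d. days, we prove the following.

1. At a single rack, $T$ days started empty and $T$ days started full reproduce any $T$-day sequential procedure exactly in law. The gap is exactly $2$ for every $B$.
2. For $n$ independent racks sharing $M$ bikes, with $B\le M\le(n-1)B$, the gap is exactly $n/\lfloor\min(M,nB-M)/B\rfloor$.
3. In a closed network of $n\ge3$ stations with instantaneous trips and no dock limits, the gap grows at least like $M^{n-5/2}$ for fixed $n$. If $n\ge4$ and two given stations must start empty, the gap equals the number of admissible allocations.

These results count days of data and do not concern the regret incurred while collecting them. The lower bounds allow arbitrarily large or small rates, and arbitrarily many rate changes per day.

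Section 2 reviews related work and Section 3 gives the model and the splicing algorithm. The analysis is in Section 4, followed by an illustration in Section 5 and conclusions in Section 6.

## 2 RELATED LITERATURE

The rack model is due to Raviv and Kolka (2013). Freund et al. (2022) optimize over many racks with separate demands, and George and Xia (2011) model vehicle sharing as a closed queueing network. Gibbons et al. (2023) pose the censored learning problem, but do not quantify the comparison with offline designs.

When censoring is one-sided, as in the newsvendor problem, sales at a high stock level determine sales at every lower level. Zhang et al. (2025) build a learning theory on such orderings of policies, and Freund et al. (2022) replay a station's log to evaluate it with fewer docks. Kumar and Mouchtaki (2026) and Han et al. (2026) give sharp offline guarantees from one-sided censored sales. The levels of a rack have no such ordering.

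Our notion of replay is that of Blackwell (1953). Naghshvar and Javidi (2013) study adaptivity gains in hypothesis testing, which vanish when one experiment dominates all others. Feeding an online algorithm stored samples of the actions it requests (Mandel et al. 2016) gives the factor $B+1$, the best previous bound we know of for our question. Xiao et al. (2022) use combination locks to prove exponential gaps in general Markov decision processes. Our network bound borrows the idea of a lock, which here must be built from demand rates alone.

At the methodological level, Fonteneau et al. (2013) assemble approximate trajectories from logged transitions. Our splice also uses Doeblin's device of following a path after meeting it, and it resembles the sandwiching between extreme states of Propp and Wilson (1996). Their extreme paths share their randomness and have known dynamics. Ours are independent, censored, and have unknown rates.

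## 3 MODEL

A system has finitely many states, a set $S$ of admissible initial states, called *starts*, and finitely many customer streams. The current state determines whether a customer is served. A served customer changes the state, and an unserved one leaves no trace. The *log* of a day lists its start and the time and stream of each served customer. We consider three systems.

- **Single rack.** Here $S=\{0,\dots,B\}$ with $B\ge1$. A drop-off is served, and adds a bike, unless the rack is full. A pick-up is served, and removes a bike, unless the rack is empty.
- **Shared fleet.** There are $n$ such racks, each with its own two streams. The starts are the allocations of exactly $M$ bikes.
- **Closed network.** There are $M\ge1$ bikes at stations $0,\dots,n-1$, with no dock limits. Each ordered pair of distinct stations has a stream $i\to j$. Its customers are served when $i$ is nonempty, and move one bike to $j$ instantly. With $n=2$ this is a single rack of capacity $M$.

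The following assumption is in force throughout.

**Assumption A1 (Poisson demand):** The streams are independent Poisson processes on $[0,H]$ with integrable rate functions, and demand is i.i.d. across days.

A *model* $\theta$ is a collection of rate functions. It is *hourly* if $H$ is an integer and the rates are constant on each $[h-1,h)$. It is *regular* if, in addition, all rates are positive, as Gibbons et al. (2023) assume. Let $F(x;\theta)$ be the expected number of unserved customers from start $x$. A start is *optimal* if it minimizes $F(\cdot\,;\theta)$.

A *sequential procedure* chooses each day's start using earlier logs, while an *offline procedure* chooses all starts before seeing any log. Both may randomize and simulate without limit, and both finish by recommending a start. A *selection problem* consists of a day length $H$, a known set $\Theta$ of models, and $\delta\in(0,1)$. A procedure solves it if its recommendation is optimal with probability at least $1-\delta$ under every $\theta\in\Theta$.

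Let $G(T)$ be the least $m$ such that every selection problem solvable sequentially in $T$ days is solvable offline in $m$ days. The adaptivity gap is

$$\Gamma:=\limsup_{T\to\infty}\frac{G(T)}{T}.$$

An offline procedure can store $T$ logs from every start and hand them to a sequential procedure on request. Hence

$$G(T)\le|S|\,T.\tag{1}$$

Algorithm 1 improves on this at a single rack, where we identify a log with the path of the stock level. Below, $N_w$ denotes a Poisson variable with mean $w$.

---

**Algorithm 1** (Splice)

**Input:** levels $a\le b\le c$, a log $A$ started at $a$, and a log $C$ started at $c$.

1. Set $V(0)=b$, and read $A$ and $C$ together in order of time of day.
2. While $V$ differs from both, move $V$ up whenever $A$ moves up, and down whenever $C$ moves down.
3. Once $V$ equals one of them, copy that path for the rest of the day. Copy $A$ if it equals both.

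**Output:** the log $V$.

---

## 4 THEORETICAL ANALYSIS

We first show that the splice is exact. We then develop a general lower bound, and finally apply these tools to the three systems.

### 4.1 Exact Replay

**Lemma 1 (Exactness of the Splice)** If $A$ and $C$ are logs of independent days, then under every model $V$ has the law of a log started at $b$.

*Proof:* Let $\tau$ be the first time that $V$ equals $A$ or $C$, with $\tau=\infty$ if this never happens. Almost surely no two customers arrive together. Up to $\tau$, each jump changes one of $V-A$ and $C-V$ by one and leaves the other unchanged. Therefore

$$0\le A(s-)<V(s-)<C(s-)\le B\qquad\text{for }0<s\le\min(\tau,H).\tag{2}$$

Let $X^A,X^C$ be the uncensored drop-off processes of the two days, and $Y^A,Y^C$ their uncensored pick-up processes. Let $I(s)$ indicate that $s>\tau$ and $V$ is copying $A$. Let $J(s)$ indicate that $s>\tau$ and $V$ is copying $C$. Both are left-continuous and adapted to the filtration of the four processes, hence predictable. Define

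$$dX=(1-J)\,dX^A+J\,dX^C,\qquad dY=I\,dY^A+(1-I)\,dY^C.$$

If $\lambda$ and $\mu$ are the drop-off and pick-up rates, then $X$ and $Y$ have compensators $\int\lambda$ and $\int\mu$. By Watanabe's theorem, counting processes with no common jumps and with continuous deterministic compensators in a common filtration are independent Poisson processes (Brémaud 1981, Chapter II). Thus $(X,Y)$ has the law of one day's demand.

It remains to check that $V$ is the rack path driven by $(X,Y)$. By (2), up to $\tau$ every point of $X^A$ is served in $A$, every point of $Y^C$ is served in $C$, and $V$ can serve both kinds of customer. So $V$ makes exactly the required moves. After $\tau$, it has the same level and the same demand as the path it copies. ■

A fixed design *replays* a sequential procedure if some randomized function of its logs, not depending on $\theta$, has the joint law of that procedure's logs and recommendation under every $\theta$.

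**Theorem 1 (Offline Replay)** At a single rack, the design with $m_b$ days at each level $b$ replays every $T$-day sequential procedure if and only if $m_0\ge T$ and $m_B\ge T$.

*Proof:* Suppose $m_0,m_B\ge T$. When the procedure requests level $b_j$ on day $j$, splice the $j$th empty-start log with the $j$th full-start log. This pair is independent of the procedure's history. By Lemma 1, the result has the correct conditional law given that history, and induction on $j$ gives the joint law.

For the converse, let $\theta$ have drop-offs of total mean $R$ in the first half of the day, and no other demand. Let $\theta'$ add drop-offs of total mean $1$ in the second half. For a log generated under $\theta$, the likelihood ratio of $\theta$ to $\theta'$ is $1$ if the rack is full at midday, and $e$ otherwise. The Kullback–Leibler divergence for a day started at $b$ is therefore $P(N_R<B-b)$. If the design replays $T$ empty starts, the data processing inequality gives

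$$\sum_b m_bP(N_R<B-b)\ge T\,P(N_R<B).$$

Dividing by $P(N_R<B)$ and letting $R\to\infty$ yields $m_0\ge T$. By symmetry, $m_B\ge T$. ■

The same splice replays any procedure confined to levels in $[a,c]$ from $T$ days at $a$ and $T$ days at $c$. Also, $F$ is expected demand minus the expected number served. Counting the jumps of spliced logs therefore gives unbiased estimates of every difference $F(b;\theta)-F(b';\theta)$, with no rate estimation and no time bins.

Lemma 1 needs the Poisson assumption. Take $B=2$, with one drop-off followed by two pick-ups each day, the first pick-up being at a fixed time. Only the start $b=1$ reveals the dependence between the other two times.

### 4.2 A General Lower Bound

To bound $\Gamma$ from below, we hide the deciding evidence at a moment that only certain starts are likely to observe. A *probe* consists of a continuous path $(\theta_u)_{u\in[0,1]}$ of hourly models, an integer time $s$, a stream, and a start $x^*$. Its *exposure* $q_u(x)$ is the probability, under $\theta_u$ and from start $x$, that the state at time $s$ would serve that stream. We require that

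- no start is optimal for both $\theta_0$ and $\theta_1$;
- for every $u$, we have $q_u(x^*)>0$, and some start serves a customer with positive probability.

A *profile* of the probe is a function $\rho$ with $q_u(x)\le\rho(x)\,q_u(x^*)$ for all $u$ and $x$.

**Lemma 2 (Hidden Hour)** In any of the three systems, suppose that $K$ probes have profiles with $\sum_{k=1}^K\rho_k(x)\le D$ for all $x\in S$. For every $\gamma<K/D$ there is a set $\Theta$ of $2K$ regular models with the following property. For all large $T$, some selection problem on $\Theta$ is solvable sequentially in $T$ days and needs more than $\gamma T$ days offline. In particular, $\Gamma\ge K/D$.

*Proof:* *Step 1: idealized models.* Write $x_k$ for the start of probe $k$ and $q_{k,u}$ for its exposure. Form one long day with a separate block of hours for each probe. Let $\theta^0_{k,u}$ run the $u$th model of probe $k$ in block $k$, with no demand outside that block. At the probe's time $s$, insert one extra hour without demand, the *hidden hour*. Hours without demand change neither $F$ nor the exposure.

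By compactness, there is $\beta>0$ such that a uniformly random start serves some customer with probability at least $\beta$ under all these models. Fix $\varepsilon\in(0,1)$ with $\frac{1-\varepsilon}{1+\varepsilon}\frac KD>\gamma$. Then fix $p>0$ so small that

$$p<\min_{k,u}q_{k,u}(x_k),\qquad p\le\varepsilon\beta/2,\qquad 1-pD>e^{-(1+\varepsilon)pD}.$$

Obtain $\theta^1_{k,u}$ from $\theta^0_{k,u}$ by giving the probe's stream rate $w$ in the hidden hour, where $(1-e^{-w})q_{k,u}(x_k)=p$. This model is continuous in $u$. From start $x$ it serves a customer in the hidden hour with probability at most $p\rho_k(x)$, and from $x_k$ with probability exactly $p$. If the two models share their customers outside that hour, their logs agree unless such a customer is served. In particular, the bound $\beta$ also holds under $\theta^1_{k,u}$.

Choose $a\in(0,1)$ with $(1-p)^{1-a}<e^{-p}$, and then $\zeta\in(0,1)$ so small that

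$$3\sqrt\zeta\le\beta/2,\qquad \zeta^a+(1-p+\zeta)^{1-a}\le e^{-p},\qquad 1-pD-2K\zeta\ge e^{-(1+\varepsilon)pD}.\tag{3}$$

*Step 2: the set $\Theta$.* Measure distances between hourly rate vectors in $\ell^1$. Two models within distance $\zeta$ can be coupled to have the same customers on a given day with probability at least $1-\zeta$.

Each $F(x;\cdot)$ is real-analytic in the hourly rates, since it is built from matrix exponentials. Distinct starts give distinct functions. Indeed, they differ at some location $i$, and a single hour of unit-rate departures from $i$ gives $F=E(N_1-x_i)^+$. Regular models with a unique optimal start are therefore dense.

Fix $k$ and a large even integer $\ell$. For $j=0,\dots,\ell$, choose such a model within $\zeta/2$ of $\theta^0_{k,j/\ell}$ if $j$ is even, and within $\zeta/2$ of $\theta^1_{k,j/\ell}$ if $j$ is odd. Choose the first and last so close that their optima are optimal for $\theta^0_{k,0}$ and $\theta^0_{k,1}$, respectively. These two optima differ, so some two consecutive models have different optima.

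By uniform continuity in $u$, for large $\ell$ these two models lie within $\zeta$ of $\theta^0_{k,u}$ and $\theta^1_{k,u}$ for a common $u$. Call them $\theta_k^-$ and $\theta_k^+$, respectively, and let $\Theta=\{\theta_k^\pm:k\le K\}$.

*Step 3: a sequential procedure.* Use uniformly random starts for $\lceil\varepsilon T\rceil$ days. Each day votes for the block containing its first served customer, if there is one. A wrong vote has probability at most $\zeta$, and no vote has probability at most $1-\beta+\zeta$.

Give a day weight $\zeta^{-1/2}$ for a wrong vote, $\zeta^{1/2}$ for a correct vote, and $1$ otherwise. The mean weight is at most $1-\beta+3\sqrt\zeta\le1-\beta/2$. By Markov's inequality for the product of the weights, the block with most votes is wrong with probability at most $(1-\beta/2)^{\varepsilon T}\le e^{-pT}$.

Having selected block $k$, start at $x_k$ on the remaining $T'=T-\lceil\varepsilon T\rceil$ days. Record on each whether a customer is served in that block's hidden hour. The probability of this is at most $\zeta$ under $\theta_k^-$, and at least $p-\zeta$ under $\theta_k^+$. Recommend the optimum of whichever model makes the record more likely. Summing $\min(v,v')\le v^a(v')^{1-a}$ over the likelihoods $v,v'$ of all records, and using (3), bounds the error of this test by $e^{-pT'}$. The procedure thus solves the selection problem with $\delta=2e^{-pT'}$.

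*Step 4: offline procedures.* Suppose an offline procedure solves this problem with the possibly random starts $\xi_1,\dots,\xi_m$. The logs from $x$ under $\theta_k^-$ and $\theta_k^+$ are within total variation distance $p\rho_k(x)+2\zeta$. Couple them maximally and independently across days, using the same starts and randomization. If all logs agree, the recommendation is wrong for one of the two models. Hence

$$2\delta\ge E\prod_{j=1}^m\bigl(1-p\rho_k(\xi_j)-2\zeta\bigr).$$

The law of the starts does not depend on $k$. Averaging over $k$ and applying the arithmetic–geometric mean inequality gives

$$2\delta\ge E\prod_{j=1}^m\prod_{k=1}^K\bigl(1-p\rho_k(\xi_j)-2\zeta\bigr)^{1/K}\ge(1-pD-2K\zeta)^{m/K}.$$

By (3), $m\ge K(pT'-\log4)/((1+\varepsilon)pD)$, which exceeds $\gamma T$ for large $T$. ■

The set $\Theta$ is finite and does not depend on $T$. The conclusion therefore also holds if recommendations within a small enough fixed tolerance of optimal are accepted.

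### 4.3 Adaptivity Gaps

**Theorem 2 (Single Rack)** For every $B\ge1$, we have $G(T)\le2T$ for all $T$, and $\Gamma=2$.

*Proof:* The upper bound follows from Theorem 1. For the lower bound, consider one hour of drop-offs at rate $v$, followed by one hour of pick-ups at rate $L$. An extra initial bike loses one more drop-off if $b+N_v\ge B$. Otherwise it saves one pick-up if the pick-ups exceed $b+N_v$. With $N'_L$ an independent Poisson variable of mean $L$,

$$F(b+1)-F(b)=P(N_v\ge B-b)-P(N_v<B-b,\ N'_L>b+N_v).$$

The median of the Gamma$(B,1)$ law exceeds $B-1/3$ (Chen and Rubin 1986), so $P(N_{B-1}\ge B)<1/2$. We may thus fix $L$ so that $F(1)<F(0)$ when $v=B-1$. Fix $R>B-1$ with $P(N_R\ge B)>1/2$. When $v=R$, all the differences are positive, and $0$ is the unique optimum.

Letting $v$ run from $B-1$ to $R$ gives a probe with time $s=1$, the drop-off stream, and $x^*=0$. Its exposure is $P(N_v<B-b)$. Since $v\ge B-1$, the probabilities $P(N_v=j)$ are nondecreasing for $0\le j\le B-1$. Hence $1-b/B$ is a profile.

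Exchanging bikes and free docks gives a second probe, with profile $b/B$. Lemma 2 applies with $K=2$ and $D=1$. ■

**Theorem 3 (Shared Fleet)** Suppose $B\le M\le(n-1)B$, and let $\kappa=\lfloor\min(M,nB-M)/B\rfloor$. Then $G(T)\le\lceil nT/\kappa\rceil$ for all $T$, and $\Gamma=n/\kappa$.

*Proof:* Number the racks modulo $n$. On day $j$, fill racks $(j-1)\kappa+1,\dots,j\kappa$ and leave the next $\kappa$ racks empty. The remaining bikes fit on the other racks, because $\kappa B\le M\le(n-\kappa)B$. After $\lceil nT/\kappa\rceil$ days, each rack has at least $T$ full starts and $T$ empty starts. Logs are independent across racks and days, so splicing rack by rack replays any $T$-day procedure.

For the lower bound, assume by symmetry that $M\le nB-M$, so that every start has at most $\kappa$ full racks. For each rack $i$, fix another rack $j$ and define a one-hour model $\theta_u$. Rack $i$ has pick-ups at rate $R>0$. Rack $j$ has drop-offs at rate $1-u$ and pick-ups at rate $u(R+1)$. There is no other demand.

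At $u=0$, the optimal starts are exactly those with $x_i=B$ and $x_j=0$, and such starts exist. At $u=1$ none of them is optimal, since moving a bike from $i$ to $j$ changes $F$ by $P(N_R\ge B)-P(N_{R+1}\ge1)<0$.

Take $s=1$, the pick-up stream of rack $i$, and any $x^*$ with $x^*_i=B$. The exposure is $P(N_R<x_i)$. Thus $\mathbb I(x_i=B)+\omega$ is a profile, where $\omega=P(N_R<B-1)/P(N_R<B)$. Lemma 2 gives $\Gamma\ge n/(\kappa+n\omega)$, and $\omega\to0$ as $R\to\infty$. ■

With an even number of racks and half the docks occupied, the gap is still $2$. Trips between stations change this, as the next theorem shows. Its proof is in the Appendix.

**Theorem 4 (Closed Network)**

(a) If $n\ge3$ and every allocation of the $M$ bikes is admissible, then

$$\frac{1}{1+\sqrt{2\pi M}}\binom{M+n-2}{n-2}\le\Gamma\le\binom{M+n-1}{n-1}.$$

(b) If $n\ge4$ and $S$ consists of all allocations that leave two given stations empty, then $\Gamma=|S|$.

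By Theorems 2 and 4(a), the gap of an unrestricted closed network is bounded in $M$ exactly when there are two stations. For $M=n$, part (a) gives $\Gamma=4^{n+O(\log n)}$.

## 5 NUMERICAL ILLUSTRATION

The table traces Algorithm 1 with $B=4$ and $b=2$. After the fourth event, $V$ has met $C$ and copies it from then on.

| Event | start | $A$ up | $C$ down | $A$ down | $A$ up |
|---|---|---|---|---|---|
| $C$ | 4 | 4 | 3 | 3 | 3 |
| $V$ | 2 | 3 | 2 | 2 | 3 |
| $A$ | 0 | 1 | 1 | 0 | 1 |

For the rack size $B=100$ used by Gibbons et al. (2023), the generic factor in (1) is $101$ and the gap is $2$. For 100 independent racks of 30 docks sharing 1200 bikes, the gap is $2.5$. For a closed network with 10 stations and 50 bikes, it lies between $1.0\times10^8$ and $1.3\times10^{10}$.

## 6 CONCLUSIONS

At a single rack with Poisson demand, two fixed days contain an exact copy of any day the operator might have chosen. A sequential method can therefore at best halve the number of days needed to reach a decision of a given quality. It may still serve many more customers while learning, since empty and full starts can be costly. In a closed network, sequential data collection can be exponentially more efficient.

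Two questions remain open. For fixed $n$, the bounds in Theorem 4(a) differ by a factor of order $M^{3/2}$, and we have not determined the true order. Also, our lower bounds use rare events and nearly tied starts, and the network bound uses long days with extreme rates. The gaps may be smaller when rates are confined to a fixed range and change only a few times a day.

## A APPENDIX

**Proof of Theorem 4** The upper bounds follow from (1). For the lower bound in (a), we build one probe for each start $x^*$ with $x^*_0=0$. There are $K=\binom{M+n-2}{n-2}$ of these.

*Construction.* Let $\mathcal G=\{0\}\cup\{3,\dots,n-1\}$. For a start $x$, put

$$y=x_0+x_1,\qquad z_0=y+x_2,\qquad z_g=x_g\quad(g\ge3),$$

so that $\sum_{g\in\mathcal G}z_g=M$. Let $y^*$ and $z^*$ be the values for $x^*$. Put $c_g=z_g^*+1/2$ and $\alpha=y^*/z_0^*$, with $\alpha=0$ if $z_0^*=0$.

A *pulse* $(i\to j,w)$ is an hour in which stream $i\to j$ has rate $w$ and all other rates are zero. A *flush* is a pulse of rate $L$. Given an integer $r\ge1$ and positive $\eta,L,R$, the model $\theta_u$ runs these stages.

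1. Flush $0\to1$.
2. Pulse $(1\to0,1-u)$, flush $0\to1$, pulse $(2\to0,u)$, flush $0\to2$.
3. Pulse $(1\to0,\eta c_0\alpha)$, pulse $(2\to0,\eta c_0(1-\alpha))$, flush $2\to1$.
4. For each $g\in\mathcal G$ in turn, repeat the following $r$ times, or $r-1$ times if $g=0$: pulse $(g\to2,\eta c_g)$, flush $g\to1$, flush $2\to g$.
5. Flush $g\to2$ for each $g\in\mathcal G$.
6. Pulse $(2\to1,R)$.

The probe uses the stream $2\to1$ at the end of stage 6. We will choose $r$ large, then $\eta$ small, then $L$ large, and finally $R$ large. A flush fails to empty its origin with probability at most $P(N_L<M)$. As $L\to\infty$, all probabilities therefore converge, uniformly in $u$ and $R$, to those with perfect flushes.

*Exposure.* Let $W$ be the event that station 2 holds all $M$ bikes after stage 5. If it holds $j$ bikes, it stays nonempty through stage 6 with probability $P(N_R<j)$. Hence

$$\left|\frac{q_u(x)}{P(N_R<M)}-P_x(W)\right|\le\frac{P(N_R<M-1)}{P(N_R<M)}\to0\qquad\text{as }R\to\infty.\tag{4}$$

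With perfect flushes, the state after stage 2 is $(0,y,x_2,\dots,x_{n-1})$. In stages 3 and 4, any bike left behind by a pulse with rate proportional to $\eta$ ends at station 1 and stays there. So $W$ occurs exactly when each of these pulses empties its origin.

Write $\operatorname{Bin}(j;m,\alpha)=\binom mj\alpha^j(1-\alpha)^{m-j}$, with $0^0=1$. Since $P(N_w\ge j)=w^j/j!+O(w^{j+1})$ as $w\to0$,

$$P_x(W)=\eta^{rM}\Bigl(\operatorname{Bin}(y;z_0,\alpha)\,\Psi(z)^r+O(\eta)\Bigr),\qquad \Psi(z)=\prod_{g\in\mathcal G}\frac{c_g^{z_g}}{z_g!}.\tag{5}$$

The leading coefficient is positive at $x=x^*$. Each function $j\mapsto c_g^j/j!$ has its unique maximum at $z_g^*$, so $\Psi(z)<\Psi(z^*)$ whenever $z\ne z^*$. Given $\omega>0$, (4) and (5) allow us to choose the parameters, in the stated order, so that for all $u$ and $x$,

$$q_u(x^*)>0,\qquad\frac{q_u(x)}{q_u(x^*)}\le\omega+\mathbb I(z=z^*)\,\frac{\operatorname{Bin}(y;z_0^*,\alpha)}{\operatorname{Bin}(y^*;z_0^*,\alpha)}.\tag{6}$$

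Suppose $z=z^*$ and $y=y^*+d$ with $d\ge1$. The binomial ratio equals

$$\prod_{l=1}^d\frac{z_0^*-y^*-l+1}{z_0^*-y^*}\cdot\frac{y^*}{y^*+l}\le\prod_{l=1}^d\Bigl(1-\frac lM\Bigr)\le e^{-d^2/(2M)}.$$

The same final bound holds for negative $d$ by symmetry. The pair $(z^*,y^*)$ determines $x^*$. For each $x$, the $K$ profiles in (6) therefore sum to at most

$$K\omega+\sum_{d\in\mathbb Z}e^{-d^2/(2M)}\le K\omega+1+\sqrt{2\pi M}.$$

*Optimal starts.* Minimizing $F$ is equivalent to maximizing the expected number served. With perfect flushes and $\eta=0$, stage 1 serves $x_0$ customers, stages 3 and 4 together serve $x_2+\dots+x_{n-1}$, and stages 5 and 6 serve none. Including stage 2, the expected total is

$$M-x_1+2E\min(x_0+x_1,N_{1-u})+2E\min(x_2,N_u).\tag{7}$$

Its unique maximizer has $x_0=M$ when $u=0$, and $x_2=M$ when $u=1$. Once $r$ is fixed, so is the number of hours, and each hour serves at most $M$ customers. These starts therefore remain the unique optima for small $\eta$ and large $L$, whatever the value of $R$.

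The flush in stage 3 serves a customer with positive probability when $x_2=M$, so all the requirements of a probe hold. Lemma 2, with $\omega\to0$, proves (a).

*Part (b).* Label the two initially empty stations $0$ and $1$. Use the same construction for each $x^*\in S$, replacing station 1 by station 3 in stage 2 only. With perfect flushes that stage still restores the state, so (6) is unchanged. On $S$ the vector $z$ determines $x$, so the profiles sum to at most $1+|S|\omega$. The total (7) becomes

$$M+2E\min(x_3,N_{1-u})+2E\min(x_2,N_u),$$

whose unique maximizer has $x_3=M$ at $u=0$ and $x_2=M$ at $u=1$. Lemma 2, with $\omega\to0$, gives $\Gamma\ge|S|$. ■
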